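# Adaptive Spacing Is Optimal among Continuous Controllers for Global Flexible Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible flocking lets each desired inter-agent distance adapt within a band. This paper determines exactly how wide the bands must be for a continuous controller to converge from every safe initial configuration, uniformly on compact sets. The agents are point unicycles, or their $n$-dimensional analogues, in a field with uniformly nondegenerate Hessian. Tasks combine arbitrary bands and separation requirements, either in free space or with a compact convex constraint and ball obstacles (the link range is unlimited when obstacles are present). We prove that an adaptive spacing law with anti-windup solves every such task that any continuous controller solves, even a centralized, dynamic and time-varying one. Solvability is equivalent to the absence of deadlocks for this law, and to a geometric condition on the trees of the graph. In free space with a common band, it holds exactly when the ratio of the band limits is at least the length of the longest cycle through a link, minus one.

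## I. Introduction

Most flocking controllers turn the rules of Reynolds [1] into attraction and repulsion between neighbors. The usual goal is an $\alpha$-lattice, in which all neighbors are equally spaced [2], and barrier terms prevent collisions and loss of links [3], [4]. Energy arguments show that the group approaches a critical point of a potential. They do not show that this point has the desired geometry, and on many graphs no such geometry exists.

Li and Jayawardhana [5] addressed this with an adaptive spacing policy (ASP), under which each desired distance moves between $d\exp(-\lambda)$ and $d\exp(\lambda)$. Their Theorem III.1 asserts that the spacing errors vanish on every connected graph for every $\lambda>0$. Some restriction is needed, since a large complete graph has no realization in a narrow band. A related negotiation of bounded spacings is studied through simulations in [6]. Two questions remain. How much flexibility does a given flock need? When the ASP jams, could a better controller succeed?

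Earlier work gives one-sided answers. Almost global convergence is known in formation control, for example on triangulated graphs [7] and, with auxiliary states, on connected graphs [8]. Topological arguments give necessary conditions for global stabilization and safety [9], [10], but do not supply a controller when the conditions hold. The closest results concern hard spheres. Baryshnikov, Bubenik and Kahle [11] showed that the topology of their configuration space can change only at mechanically balanced configurations. They asked whether it does change at the first such radius, and proved this for equal spheres in a box. Alpert [12] treated a round container.

The contributions of this paper are the following.

- For the tasks of Section II, if the proposed law has even one deadlock, then no continuous controller converges globally. If it has none, then it converges globally itself.
- A tree condition, independent of the gains and potentials, decides which case occurs. The key step uses Kirchhoff's theorem to decompose any system of repulsive forces into systems carried by trees and paths.
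- In the setting of [5], the condition is $\exp(2\lambda)\ge c(\mathcal G)-1$, where $c(\mathcal G)$ is the length of a longest cycle.
- The same condition extends the threshold of [11] to arbitrary convex containers and unequal radii.

These results concern all safe initial configurations. They do not limit hybrid controllers, or controllers that may fail on a set of measure zero.

Section II formulates the problem. Section III presents the law and the main theorem, and Section IV treats a dynamic graph. Section V gives examples and Section VI concludes.

## II. Preliminaries

Consider $N\ge2$ agents in $\mathbb R^n$, $n\ge 2$, with positions $p_i$, unit headings $o_i$ and dynamics
$$\dot p_i=v_io_i,\qquad \dot o_i=\omega_i,\qquad \omega_i\perp o_i. \tag{1}$$
For $n=2$ this is the unicycle. As in [5], spacing is measured through the gradients $X_i=\nabla J(p_i)$ of a scalar field $J$.

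**Assumption 1.** The field $J$ is $C^3$. Its Hessian $H$, the inverse $H^{-1}$ and the third derivatives of $J$ are bounded on $\mathbb R^n$.

By Hadamard's theorem $\nabla J$ is then a diffeomorphism of $\mathbb R^n$, so we use $X=(X_1,\dots,X_N)$ as the configuration. The field $J=-|p|^2/2$ gives ordinary Euclidean spacing.

### A. Communication Topology

Let $\mathcal V$ be the set of agents and $\mathcal O$ a finite, possibly empty, set of obstacles. In gradient coordinates, the obstacles are pairwise disjoint closed balls with fixed centers $X_q$ and radii $\varrho_q\ge0$.

The graph $\mathcal G=(\mathcal V\cup\mathcal O,\mathcal E)$ is simple and connected, and no edge joins two obstacles. A subset $\mathcal L\subseteq\mathcal E$ of the edges between agents consists of *links*. The other edges are *separation edges*. For an oriented edge $e=(i,j)$ write
$$z_e=X_j-X_i,\qquad \mu_e=|z_e|,\qquad \beta_e=z_e/\mu_e .$$
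Put $\varrho_e=\varrho_q$ if $e$ meets an obstacle $q$, and $\varrho_e=0$ otherwise. Links have a range $r\in(0,\infty]$, with $r=\infty$ if $\mathcal O\neq\emptyset$. The *safe set* is
$$\mathcal M=\{X:\ \mu_e>\varrho_e\ (e\in\mathcal E),\quad \mu_e<r\ (e\in\mathcal L)\}.$$

### B. Flexible Flocking Tasks

Every edge has a lower limit $a_e>\varrho_e$. Every link also has an upper limit $b_e\in[a_e,r)$. These numbers need not be realizable. A convex set $\mathcal C\subseteq\mathbb R^{nN}$ describes further requirements on the final configuration, such as a container, individual goal regions or a prescribed centroid.

**Assumption 2.** One of the following holds.

- *Confined case:* $\mathcal C$ is nonempty and compact.
- *Free case:* $\mathcal C=\mathbb R^{nN}$, $\mathcal O=\emptyset$, and $(\mathcal V,\mathcal L)$ is connected.

Define the convex set $\mathcal K$ and the set $\mathcal W$ of *well-posed geometries* by
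$$\mathcal K=\{X\in\mathcal C:\mu_e\le b_e\ (e\in\mathcal L)\},\qquad \mathcal W=\{X\in\mathcal K:\mu_e\ge a_e\ (e\in\mathcal E)\}.$$
The residual
$$R(X)=\operatorname{dist}(X,\mathcal C)+\sum_{e\in\mathcal E}(a_e-\mu_e)_++\sum_{e\in\mathcal L}(\mu_e-b_e)_+$$
vanishes exactly on $\mathcal W$. In the free case, $\mathcal K$, sublevel sets and limit points are taken modulo common translations. Thus $\mathcal K$ is compact in both cases.

### C. Problem Formulation

A *continuous controller* is any controller whose closed loop, for fixed initial headings and internal states, defines a continuous map
$$\Phi:[0,\infty)\times\mathcal M\to\mathcal M,\qquad (t,X(0))\mapsto X(t).$$
It may be centralized, dynamic and time-varying, and it may know the whole task.

**Global Flexible Flocking Problem.** Find a continuous controller such that $R(\Phi(t,X))\to0$ as $t\to\infty$, uniformly for $X$ in each compact subset of $\mathcal M$.

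For a path $\gamma$, always understood to be simple, let $a(\gamma)=\sum_{e\in\gamma}a_e$. A forest in $\mathcal G$, possibly empty, is *admissible* if none of its components contains two obstacles.

**Definition II.1 (Tree Condition).** The task satisfies the *tree condition* if both of the following hold.

- **(T1)** For every admissible forest $F$ and all unit vectors $u_e$, $e\in F$, there is $Y\in\mathcal K$ with $\langle u_e,z_e(Y)\rangle\ge a_e$ for all $e\in F$.
- **(T2)** Every path $\gamma$ that joins two distinct obstacles $q,q'$ through agents satisfies $a(\gamma)\le|X_{q'}-X_q|$.

## III. Spacing Design and Optimality for a Static Graph

### A. Adaptive Spacing Policy

Each link carries a desired spacing $D_e$ governed by
$$\dot D_e=\tanh\frac{\operatorname{sat}_e(\mu_e)-D_e}{2},\qquad D_e(0)\in[a_e,b_e], \tag{2}$$
where $\operatorname{sat}_e$ is the projection onto $[a_e,b_e]$. This interval is invariant, and $D_e$ is at rest when $\mu_e=D_e$, so (2) meets the design requirements of [5]. The policy used there passes an unbounded integrator through a saturation. Policy (2) has no state that can wind up.

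### B. Flocking Control Law

Let
$$V(X,D)=\sum_{e\in\mathcal L}P_e(\mu_e,D_e)+\sum_{e\in\mathcal E\setminus\mathcal L}\varphi_e(\mu_e)+U(X),$$
with any potentials that have the following properties.

1. $P_e$ is $C^2$ on $(0,r)^2$ and $P_e(D,D)=0$. For $\mu\ne D$, both $\partial_\mu P_e$ and $-\partial_DP_e$ have the strict sign of $\mu-D$. Moreover $P_e\to\infty$ as $\mu\to0$ or $\mu\to r$, uniformly in $D\in[a_e,b_e]$.
2. $\varphi_e$ has a locally Lipschitz derivative on $(\varrho_e,\infty)$ and vanishes on $[a_e,\infty)$. It has $\varphi_e'<0$ on $(\varrho_e,a_e)$ and tends to $\infty$ at $\varrho_e$.
3. $U\ge0$ is convex, has a locally Lipschitz gradient, and vanishes exactly on $\mathcal C$.

If $\mathcal C$ is a finite intersection of closed convex sets $\mathcal C_k$, one choice is
$$P_e=\frac{(\mu-D)^2}{\mu(1-\mu/r)},\qquad \varphi_e=\frac{(a_e-\mu)_+^2}{\mu-\varrho_e},\qquad U=\sum_k\operatorname{dist}(X,\mathcal C_k)^2 .$$
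Here $\partial_\mu P_e$ is a positive multiple of $(\mu-D)[\mu(1-D/r)+D(1-\mu/r)]$, so it has the required sign.

With gains $\kappa_i>0$ and $g_i=H(p_i)\nabla_{X_i}V$, the inputs are
$$v_i=-\kappa_i\langle g_i,o_i\rangle,\qquad \omega_i=-\kappa_i(I-o_io_i^\top)g_i. \tag{3}$$
For $n=2$ this is the steering rule of [5]; see [13] for rules of this form in higher dimensions. The law is distributed whenever each $\mathcal C_k$ involves only neighboring agents.

The equilibria of (1)–(3) are the states with
$$\nabla_XV(X,D)=0,\qquad D_e=\operatorname{sat}_e(\mu_e)\quad(e\in\mathcal L). \tag{4}$$
An equilibrium with $X\in\mathcal M\setminus\mathcal W$ is called a *deadlock*.

**Theorem III.1.** *Under Assumptions 1 and 2, and for any potentials and gains as above, the following are equivalent.*

*(a) The tree condition holds.*

*(b) For every $X\in\mathcal M$, the convex set*
$$Q(X)=\{Y\in\mathcal K:\ \langle\beta_e(X),z_e(Y)\rangle\ge a_e\ \text{ for all }e\in\mathcal E\}$$
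*is nonempty.*

*(c) The closed loop (1)–(3) has no deadlock.*

*(d) For all initial headings and spacings, the law (2)–(3) solves the global flexible flocking problem, and $\mu_e-D_e\to0$ on every link.*

*(e) Some continuous controller solves the global flexible flocking problem.*

The set $Q(X)\subseteq\mathcal W$ is the inner approximation familiar from the convex–concave procedure [14]. The proof rests on three lemmas. The first passes from trees to the whole graph.

**Lemma III.2.** *The tree condition implies that $Q(X)\ne\emptyset$ for every $X\in\mathcal M$.*

*Proof.* An *edge field* $f$ assigns vectors $f_{ij}=-f_{ji}\in\mathbb R^n$ to the edges. Put $\operatorname{div}f(i)=\sum_jf_{ij}$ and $\|f\|_a=\sum_ea_e|f_e|$. With $Y_q=X_q$ at the obstacles, define
$$\langle f,z(Y)\rangle=\sum_e\langle f_e,z_e(Y)\rangle=-\sum_{i\in\mathcal V\cup\mathcal O}\langle\operatorname{div}f(i),Y_i\rangle. \tag{5}$$

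We use Kirchhoff's theorem [15, Ch. II] in the following form. On a connected multigraph with weights $w_e>0$, let $f_e=w_e(x_j-x_i)$ for $e=(i,j)$, where $x$ is a function on the vertices. For a spanning tree $T$, let $f^T$ be the unique field supported on $T$ with the same divergence as $f$. Then
$$f=\sum_T\pi_Tf^T,\qquad \pi_T\propto\prod_{e\in T}w_e,\qquad\sum_T\pi_T=1. \tag{6}$$
The usual statement has one source and one sink. Formula (6) follows from it by linearity, coordinate by coordinate.

By (T1), $\mathcal K\neq\emptyset$. Suppose that $Q(X)=\emptyset$. The vectors $(\langle\beta_e(X),z_e(Y)\rangle-a_e)_{e\in\mathcal E}$, $Y\in\mathcal K$, then form a compact convex set that misses the nonnegative orthant. Strict separation gives numbers $s_e\ge0$ with
$$\max_{Y\in\mathcal K}\sum_es_e\big(\langle\beta_e(X),z_e(Y)\rangle-a_e\big)<0.$$
By compactness we may perturb them so that all $s_e>0$. Set $w_e=s_e/\mu_e(X)$ and $f_e=w_ez_e(X)$, and let $Y^*$ maximize $\langle f,z(\cdot)\rangle$ on $\mathcal K$. Then
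$$\langle f,z(Y^*)\rangle<\|f\|_a. \tag{7}$$
We contradict (7) by decomposing $f$.

*Step 1: splitting.* For each obstacle $q$, let $h_q$ equal $1$ at $q$ and $0$ at the other obstacles, and satisfy $\sum_jw_{ij}(h_q(j)-h_q(i))=0$ at each agent $i$. Since $\mathcal G$ is connected, these functions exist uniquely, are nonnegative and sum to $1$. Put
$$\bar X_i=\sum_qh_q(i)X_q,\qquad \bar f_{ij}=w_{ij}(\bar X_j-\bar X_i).$$
If $\mathcal O=\emptyset$, put $\bar X=0$ and $\bar f=0$. In either case $\bar f$ has zero divergence at the agents.

*Step 2: trees.* The function $X-\bar X$ vanishes at all obstacles. It is therefore defined on the multigraph obtained by merging the obstacles into one vertex, whose spanning trees are admissible forests of $\mathcal G$. By (6),
$$f-\bar f=\sum_T\pi_Tf^T,$$
and each $f^T$ has the same divergence as $f$ at every agent. By (5), the functions $\langle f^T,z(\cdot)\rangle$ and $\langle f,z(\cdot)\rangle$ differ by a constant. Hence the single point $Y^*$ maximizes all of them on $\mathcal K$. Applying (T1) on the support of $f^T$, with $u_e=f^T_e/|f^T_e|$, gives
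$$\langle f^T,z(Y^*)\rangle\ge\|f^T\|_a. \tag{8}$$

*Step 3: paths.* For distinct obstacles $q,q'$, consider the scalar flow
$$\eta^{qq'}_{ij}=w_{ij}\big(h_q(i)h_{q'}(j)-h_q(j)h_{q'}(i)\big).$$
Its divergence at an agent $i$ is
$$h_q(i)\sum_jw_{ij}\big(h_{q'}(j)-h_{q'}(i)\big)-h_{q'}(i)\sum_jw_{ij}\big(h_q(j)-h_q(i)\big)=0.$$
The flow only leaves $q$, only enters $q'$, and vanishes on edges at other obstacles. If $\eta^{qq'}_{ij}>0$, then $h_{q'}/(h_q+h_{q'})$ is defined at $i$ and $j$ and is strictly larger at $j$. So the flow has no directed cycle. It is therefore a nonnegative combination of unit flows along paths from $q$ to $q'$ through agents.

Expanding the products and using $\sum_qh_q=1$ gives
$$\tfrac12\sum_{q\ne q'}\eta^{qq'}_{ij}\,(X_{q'}-X_q)=w_{ij}(\bar X_j-\bar X_i)=\bar f_{ij}.$$
Thus $\bar f=\sum_\gamma\nu_\gamma f^\gamma$ with $\nu_\gamma\ge0$. Here $\gamma$ runs from some $q$ to some $q'$, and $f^\gamma$ equals $X_{q'}-X_q$ along $\gamma$ and zero elsewhere. Telescoping and (T2) give
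$$\langle f^\gamma,z(Y^*)\rangle=|X_{q'}-X_q|^2\ge a(\gamma)\,|X_{q'}-X_q|=\|f^\gamma\|_a. \tag{9}$$

Finally, (8), (9) and the triangle inequality yield
$$\langle f,z(Y^*)\rangle\ge\sum_T\pi_T\|f^T\|_a+\sum_\gamma\nu_\gamma\|f^\gamma\|_a\ge\|f\|_a,$$
which contradicts (7). ∎

The second lemma describes the closed loop, whether or not the tree condition holds.

**Lemma III.3.** *Every solution of (1)–(3) with $X(0)\in\mathcal M$ exists for all $t\ge0$, and $X(t)\in\mathcal M$. The function $V$ is nonincreasing along it. The pair $(X,D)$ has limit points, and each of them satisfies (4).*

*Proof.* Since $\dot X_i=H(p_i)o_iv_i$,
$$\dot V=-\sum_i\kappa_i\langle g_i,o_i\rangle^2-\sum_{e\in\mathcal L}Z_e,\qquad Z_e=-\partial_DP_e\,\dot D_e.$$
If $\operatorname{sat}_e(\mu_e)-D_e$ is nonzero, it has the sign of $\mu_e-D_e$. Hence $Z_e\ge0$, with equality exactly when $D_e=\operatorname{sat}_e(\mu_e)$.

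The sublevel sets of $V$ are compact subsets of $\mathcal M\times\prod_{e\in\mathcal L}[a_e,b_e]$. The barriers keep them away from the boundary of $\mathcal M$. They are bounded in the free case because the links connect the agents. They are bounded in the confined case because a convex function with a nonempty compact set of minimizers has bounded sublevel sets.

With Assumption 1, it follows that the inputs are bounded, the solution is global and safe, and limit points exist. Also $g_i$ is Lipschitz in time, and for some constant $C$,
$$|\dot g_i|\le C\Big(\sum_j|v_j|+\sum_e|\dot D_e|\Big)\quad\text{almost everywhere.} \tag{10}$$

The functions $\langle g_i,o_i\rangle^2$ and $Z_e$ are integrable and uniformly continuous. By Barbalat's lemma they tend to zero. Thus $v_i\to0$ and, by compactness, $D_e-\operatorname{sat}_e(\mu_e)\to0$. The right side of (10) therefore tends to zero.

For the lateral component of $g_i$, note that
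$$\frac{d}{dt}\langle g_i,o_i\rangle=\langle\dot g_i,o_i\rangle-\kappa_i\,|(I-o_io_i^\top)g_i|^2.$$
Integrating over $[t,t+1]$ shows that the integral of the last term tends to zero. That term is Lipschitz in time, so it tends to zero as well. Hence $g_i\to0$. Since $H^{-1}$ is bounded, $\nabla_XV\to0$. ∎

The third lemma applies to every controller. Its initial configurations are a version of the classical "planetary systems" in the homology of configuration spaces [16].

**Lemma III.4.** *If the tree condition fails, there are a compact set $\Gamma\subset\mathcal M$ and $\delta>0$ with the following property. For every $t\geq0$ and every continuous $\Phi:[0,t]\times\Gamma\to\mathcal M$ with $\Phi(0,X)=X$,*
$$\max_{X\in\Gamma}R(\Phi(t,X))\ge\delta .$$

*Proof.* Every admissible forest extends to a spanning tree $T$ of the multigraph with merged obstacles. In $\mathcal G$, root each component of $T$ at its obstacle. If $\mathcal O=\emptyset$, root $T$ at agent $1$, placed at the origin. Orient the edges away from the roots and number them $1,2,\dots$, starting with those that meet obstacles. With $S$ the unit sphere of $\mathbb R^n$, define $X(\xi)$ for $\xi\in S^{|T|}$ by
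$$z_k(X(\xi))=(\varrho_k+\varepsilon2^{-k})\,\xi_k. \tag{11}$$
Choose $\varepsilon>0$ smaller than $r$ and than half of every gap between obstacles.

Each number $2^{-k}$ exceeds the sum of all later ones. By the triangle inequality, the agents of one component are therefore distinct. If the root is an obstacle, they lie strictly outside it and within distance $\varepsilon$ of it. If $\mathcal O=\emptyset$, all distances are less than $\varepsilon$. Hence $\Gamma=\{X(\xi)\}$ is a compact subset of $\mathcal M$.

*Case 1: (T1) fails for $F$ and $(u_e)$.* Take $T\supseteq F$, changing the sign of $u_e$ if $e$ is reoriented. Let $\delta$ be the infimum of $R$ over configurations with $\beta_e=u_e$ on $F$. Then $\delta>0$. Otherwise a minimizing sequence would have a limit point $Y\in\mathcal W$ with $z_e(Y)=\mu_e(Y)u_e$ on $F$, and $Y$ would satisfy the inequalities in (T1).

The map
$$\xi\mapsto\big(\beta_e(\Phi(t,X(\xi)))\big)_{e\in T}$$
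from $S^{|T|}$ to itself is homotopic to the identity. It has degree one and is onto. So some trajectory has the bearings $u_e$ on $F$ at time $t$, and its residual is at least $\delta$.

*Case 2: (T2) fails for a path $\gamma=(e_1,\dots,e_{m+1})$ from $q$ to $q'$.* Take $T\supseteq\{e_1,\dots,e_m\}$, and freeze the coordinates of $\xi$ on all other edges. Let $\psi_t:S^m\to S^{m+1}$ record the bearings of $e_1,\dots,e_{m+1}$ at time $t$.

At time zero, the last agent of $\gamma$ lies in a ball about $X_q$ that does not contain $X_{q'}$. Hence $\psi_0$ is homotopic to $\xi\mapsto(\xi,u)$ for a constant $u$. This map meets the diagonal $\{(y,\dots,y):y\in S\}$ transversally in exactly one point. The intersection number modulo two is a homotopy invariant [17, Ch. 2], so $\psi_t$ also meets the diagonal.

At such a point all edges of $\gamma$ have the same bearing, and $\sum_{e\in\gamma}\mu_e=|X_{q'}-X_q|$. The residual is then at least $\delta=a(\gamma)-|X_{q'}-X_q|>0$. ∎

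*Proof of Theorem III.1.* Lemma III.2 gives (a)⇒(b).

For (b)⇒(c), let $(X,D)$ be a deadlock and take $Y\in Q(X)$. Let $\tau_e$ be the derivative of the potential of $e$ with respect to $\mu_e$. Then
$$0=\langle\nabla_XV,X-Y\rangle=\sum_e\tau_e\big(\mu_e(X)-\langle\beta_e(X),z_e(Y)\rangle\big)+\langle\nabla U(X),X-Y\rangle .$$
By (4), there are three possibilities for an edge.

- If $\mu_e<a_e$, then $\tau_e<0$ and the bracket is at most $\mu_e-a_e<0$.
- If $e$ is a link with $\mu_e>b_e$, then $\tau_e>0$ and the bracket is at least $\mu_e-b_e>0$.
- Otherwise $\tau_e=0$.

By convexity, the last term is at least $U(X)-U(Y)=U(X)$. So all terms are nonnegative, and at least one is positive because $X\notin\mathcal W$. This is a contradiction.

For (c)⇒(d), Lemma III.3 shows that every limit point satisfies (4) with $X\in\mathcal W$, and hence has $V=0$. Thus $V$ decreases to zero along every solution. The closed loop is locally Lipschitz, so the value of $V$ at time $t$ is continuous in the initial state. By Dini's theorem the convergence is uniform on compact sets. The functions $R$ and $|\mu_e-D_e|$ are continuous on the compact set $\{V\le1\}$ and vanish where $V$ does. They therefore tend to zero uniformly as well.

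The implication (d)⇒(e) is immediate, and Lemma III.4 gives (e)⇒(a). ∎

### C. Explicit Thresholds

**Corollary III.5.** *In the free case, statements (a)–(e) hold if and only if*
$$a(\gamma)\le b_e\quad\text{for every link $e$ and every path $\gamma$ in $\mathcal G$ joining its ends.} \tag{12}$$
*In particular, let all lower limits be $d\exp(-\lambda)$ and all upper limits be $d\exp(\lambda)$. Let $c(\mathcal G)$ be the length of a longest cycle through a link, with $c(\mathcal G)=2$ if there is none. Then (12) reads*
$$\exp(2\lambda)\ge c(\mathcal G)-1. \tag{13}$$

*If instead $\mathcal O=\emptyset$ and $\mathcal C=\Omega^N$, where $\Omega$ is a centrally symmetric convex body of minimal width $\ell$, then (a)–(e) hold if and only if (12) holds and $a(\gamma)\le\ell$ for every path $\gamma$.*

*Proof.* Apply (T1) to a path $\gamma$, with the same vector $u$ on all its edges. The ends of $\gamma$ are then at least $a(\gamma)$ apart in the direction $u$. This gives (12). Taking $u$ in a direction of minimal width gives $a(\gamma)\le\ell$.

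Conversely, extend a given forest to a spanning tree, choosing the missing $u_e$ arbitrarily. Define $Y$ by $z_e(Y)=a_eu_e$ on this tree. By (12), every link has length at most its upper limit, which settles the free case. In the confined case, translate $Y$ so that the midpoint of an $a$-longest path of the tree is the center of $\Omega$. Every agent is then within $\ell/2$ of the center, and hence in $\Omega$. ∎

The necessary condition also applies to the unmodified controller of [5].

**Corollary III.6.** *Under Assumption 1, suppose that a connected graph of links violates (13). For the law of [5, Theorem III.1] with its quadratic potential, there is an initial configuration with all $\mu_e>0$ from which either two linked agents meet or the spacing errors do not all tend to zero.*

*Proof.* Otherwise that law is a continuous controller, with $r=\infty$. Its desired spacings lie in $(a_e,b_e)$, and $\dot D_e$ has the sign of $\mu_e-D_e$. As in Lemma III.3, $\sum_e(\mu_e-D_e)^2$ is nonincreasing. By Dini's theorem it tends to zero uniformly on compact sets. Since $R\le\sum_e|\mu_e-D_e|$, statement (e) holds, contrary to Corollary III.5. ∎

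Sufficiency of (13) is proved here for (2)–(3), and we do not claim it for the unmodified law.

**Corollary III.7.** *If the tree condition holds with some lower limits $a'_e>a_e$, then the inclusion $\mathcal W\subseteq\mathcal M$ is a homotopy equivalence. If it fails with the limits $a_e$, then the inclusion is not a homotopy equivalence.*

*Proof.* In the first case, Lemma III.2 gives for each $X\in\mathcal M$ a point of $\mathcal K$ that satisfies the inequalities of $Q(X)$ strictly. The same point works near $X$. A partition of unity then gives a continuous map $\sigma:\mathcal M\to\mathcal W$ with $\sigma(X)\in Q(X)$.

Along the segment from $X$ to $\sigma(X)$ we have $\langle\beta_e(X),z_e\rangle>\varrho_e$, and links stay shorter than $r$. So the segment lies in $\mathcal M$. If $X\in\mathcal W$, then $X\in Q(X)$ and the segment lies in $\mathcal W$. Thus $\sigma$ is a homotopy inverse of the inclusion.

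In the second case, Lemma III.4 shows that the identity of $\mathcal M$ is not homotopic to a map into $\mathcal W$. ∎

For balls of radii $t\rho_1,\dots,t\rho_N$ in a convex body, make every pair a separation edge with $a_{ij}=t(\rho_i+\rho_j)$. Let $\mathcal C$ require each ball to lie in the body. The tree condition is monotone in $t$, so it has a threshold $t^*$. By Corollary III.7, the inclusion of the hard-ball space into the configuration space of points is a homotopy equivalence for $t<t^*$, and is not one for $t>t^*$.

## IV. Application to a Dynamic Interaction Topology

Consider the free case with $r<\infty$ and the common band $[a,b]=[d\exp(-\lambda),d\exp(\lambda)]$, where $b<r$. The initial links are the pairs at distance less than $r$. We add links by the hysteresis rule of [4]. Fix $r_0\in[a,r)$. Any other pair becomes a link, with $D_e=d$, when its distance first reaches $r_0$. As in [5], links are never dropped.

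**Theorem IV.1.** *Let Assumption 1 hold.*

*1) Suppose that $\exp(2\lambda)\ge N-1$. From every configuration of distinct agents with a connected initial graph, the law (2)–(3) avoids all collisions and keeps every link shorter than $r$. On every link $\mu_e-D_e\to0$, and every other pair stays more than $a$ apart.*

*2) Suppose that $\exp(2\lambda)<N-1$. Then no continuous controller solves the global flexible flocking problem for the initial links, even if only configurations with all distances in $(0,r)$ are considered.*

*Proof.* Between additions of links, Lemma III.3 applies, and unlinked pairs are more than $r_0$ apart. Each addition raises $V$ by a finite amount, and there are at most $N(N-1)/2$ additions. So the solution is global and safe, and the graph is eventually constant. The final graph has $c(\mathcal G)\le N$, and Corollary III.5 gives the first claim.

The configurations with all distances in $(0,r)$ form the safe set of the complete graph, for which $c(\mathcal G)=N$. Corollary III.5 gives the second claim. ∎

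A central supervisor that selects one of several controllers at the start does not remove this linear growth.

**Lemma IV.2.** *Consider $k$ continuous controllers for the complete graph, and suppose that $\exp(2\lambda)<m:=\lfloor(N-1)/k\rfloor$. There is a compact set $\Gamma\subset\mathcal M$ such that, for every $t$, some initial configuration in $\Gamma$ has residual at least $ma-b>0$ at time $t$ under all $k$ controllers.*

*Proof.* Use (11) with $T$ a Hamiltonian path, and choose $k$ edge-disjoint subpaths of $m$ edges each. Define a map of $S^{N-1}$, the product of $N-1$ copies of $S$, to itself. On the $j$th subpath it records the bearings at time $t$ under controller $j$, and it leaves the other coordinates unchanged.

This map is homotopic to the identity, so it is onto. Hence there is one initial configuration for which controller $j$ makes subpath $j$ straight, for every $j$. The link joining the ends of that subpath then has length $\sum\mu_e$, which forces $R\ge ma-b$. ∎

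## V. Examples

The following planar examples are exact consequences of the results above, for fields satisfying Assumption 1. This includes the quadratic field simulated in [5], but not the cubic one.

**Complete graphs.** Five agents need $\lambda\ge\ln2$. The value $\lambda=1$ used in [5] suffices up to $N=8$. It fails for $N=9$, although a $3\times3$ grid realizes that graph with ratio $2\sqrt2<\exp(2)$. With $r=5d$, also used in [5], a band with $b<r$ satisfying Theorem IV.1(1) exists exactly when $N\le25$.

**Lattices.** The $k\times k$ grid graph is realizable with all edges equal. For even $k$ it has a Hamiltonian cycle, so global convergence still requires the ratio $N-1$. More generally, for $N\ge3$ the ratio $N-2$ suffices on a connected graph of links exactly when the graph is not Hamiltonian. Deciding solvability is therefore coNP-hard.

**Rigid graphs.** Link two agents to each other and to all remaining agents. This graph is minimally rigid and has $c(\mathcal G)=4$ for $N\ge4$, so the ratio $3$ suffices at every size.

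No rigid family of bounded degree has this property. A generically rigid graph with $N\ge3$ is 2-connected, so any two vertices lie on a common cycle and $c(\mathcal G)\ge2\operatorname{diam}\mathcal G$. With maximum degree $\Delta$ we have $N<\Delta^{\operatorname{diam}\mathcal G+1}$. Hence (13) requires $\exp(2\lambda)>2\log_\Delta N-3$.

**A task where paths are not enough.** Let $\Omega$ be an equilateral triangle of height $\ell$, which is also its minimal width. Let $\mathcal G$ be a star of three separation edges with limit $a$, and take the vectors $u_e$ to be the outward normals of the sides. The distances from the central agent to the three sides sum to $\ell$, so (T1) forces $3a\le\ell$. For $\ell/3<a\le\ell/2$, every path has $a(\gamma)\le\ell$, yet no continuous controller solves the task.

## VI. Conclusion

For the tasks considered, adaptive spacing with anti-windup converges from every safe configuration exactly when some continuous controller does so uniformly on compact sets. Its deadlocks cannot be removed by other gains or other potentials of the same class. When one exists, memory and centralized information do not restore global convergence for any continuous controller. The tree condition identifies the solvable tasks, and in free space with a common band it is decided by the longest cycle through a link. Fields with degenerate Hessian and obstacles that are not balls remain open.
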